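# Harder In There than Out Here: Circuit Finding Is Intractable in Typical Networks Trained to Compare Two Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Circuit finding in artificial neural networks (ANNs) is known to be intractable in the worst case. The proofs use networks wired by hand, so they leave open whether ordinary training ever produces a hard instance. We show that it does, with high probability, on one fixed and elementary task. A ReLU network with one hidden layer of $N$ units is initialized in the standard way and trained by gradient descent to subtract. It learns to compare any two numbers without error. It also contains many disjoint circuits of at most $N^{\varepsilon}$ units, each sufficient for comparing integers of polynomially many bits. Yet, assuming the hardness of Learning with Errors, no efficient method can find any sufficient circuit other than the whole network. This holds already for integers of $O(\log N)$ bits, and even with access to the entire training run. On longer integers that are close together, every small circuit that can be found performs no better than chance, up to a vanishing term. No hard problem is placed in the data or the weights.

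**Keywords:** reverse-engineering; interpretability; circuit finding; gradient descent; average-case complexity; lattice problems.

> The certitude that some shelf in some hexagon held precious books and that these precious books were inaccessible, seemed almost intolerable.
>
> J. L. Borges, *The Library of Babel*

## Introduction

Adolfi, Vilas, and Wareham (2024) asked whether reverse-engineering ANNs offers a shortcut to scientific insight. They proved that finding a smallest sufficient circuit is intractable, and suggested that discovery "in there", inside a trained network, may be as hard as discovery "out here".

That suggestion concerns trained networks, whereas their theorems concern networks assembled from graph problems. Training might never visit such networks. To close the gap one needs a lower bound for the distribution of networks that a standard learning rule generates.

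This paper gives one. To our knowledge it is the first for circuit finding in which the task, the data and the learning rule are all fixed, and only the random seed varies. The theory of the task is a single subtraction, so discovery in there turns out to be much harder than discovery out here.

**Overview.** In **[§1] Training and its Folklore** we review three reasons for discounting worst-case results. A **[§2] Conceptualization and Formalization** specifies the task, the training and the query. Our **[§3] Computational Complexity Analyses** state the hardness assumption and determine the distribution of the trained weights. The **[§4] Complexity-Theoretic Results** show that small circuits abound and cannot be found. The **[§5] Discussion** sets out consequences and limits.

## §1 Training and its Folklore

**I. Hard networks must be built by hand.** Existing lower bounds for interpretability queries are worst-case (Barceló, Monet, Pérez, & Subercaseaux, 2020; Adolfi et al., 2024). This includes the broad collection of hardness and inapproximability results in Adolfi, Vilas, and Wareham (2025), which is the closest earlier work. Recent studies show how to verify circuits over whole input domains (Hadad, Katz, & Bassan, 2026) and how many interventions it takes to certify them (He, Wu, Wang, Kong, & Peng, 2026). They do not determine how hard the search is after training.

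**II. Hardness requires an adversary.** Cryptography can hide structure in a model when someone controls its weights or its randomness (Goldwasser, Kim, Vaikuntanathan, & Zamir, 2022; Bogdanov, Rosen, & Vafa, 2026; Draguns, Motwani, Douglas, & Schroeder de Witt, 2026). Here the seed is honest and the data hold no secret.

**III. Plentiful circuits are easy to find.** Trained networks often admit many circuits for one behavior (Méloux, Maniu, Portet, & Peyrard, 2025). Subset-sum arguments show that even random networks contain useful subnetworks (Pensia, Rajput, Nagle, Vishwakarma, & Papailiopoulos, 2020). On the other hand, precise cancellations among independent Gaussian vectors are hard to find under lattice assumptions (Vafa & Vaikuntanathan, 2025), in the tradition of Ajtai (1996) and Impagliazzo and Naor (1996). We build on that idea. The obstacle is that trained units are dependent, and that training itself finds one precise cancellation, namely the whole network. We show that no other can be found.

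## §2 Conceptualization and Formalization

### §2.1 Task, architecture and training

**Definition 1 (Comparison task).** There are $2n$ input units, grouped into $n$ *slots* of two. The input $\iota_c(p,p')$ holds $(p,p')$ in slot $c$ and zero elsewhere. Its *correct answer* is 1 if $p>p'$ and 0 if $p<p'$.

The training set consists of the $4n$ inputs with $p,p'\in\{-1,1\}$, with targets $p-p'$. The domain $D_b$ consists of all $\iota_c(p,p')$ with distinct integers $p,p'\in[-2^b,2^b]$.

**Definition 2 (Trained network).** The network computes
$$f(x)=\sum_{i=1}^N\alpha_i\,\mathrm{relu}(w_i\cdot x)$$
and answers 1 if $f(x)\ge0$, otherwise 0. The weights start as independent centered Gaussians of variance $2/\text{fan-in}$ (He, Zhang, Ren, & Sun, 2015). Both layers are trained by full-batch gradient descent on half the sum of squared errors. The step size is any efficiently computable $\eta\in[N^{-2},1/(2N)]$. The *trained network* is the limit of this process.

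Throughout, $N=n^\kappa$, where $\kappa$ is any fixed integer above an absolute constant $\kappa_0$. *With high probability* (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

### §2.2 Interpretability queries

**Definition 3 (Circuit).** [Adapted from Adolfi et al., 2024.] A *circuit* keeps the output unit and a subset of the other units, and sets the rest to zero. It is *sufficient* on a domain if it gives the network's answer on every input there. It is *proper* if it omits at least one hidden unit.

**Problem 1.** TRAINEDSUFFICIENTCIRCUIT

*Input:* The initial and trained weights from Definition 2, to any fixed polynomial number of bits.

*Output:* A circuit that is sufficient on $D_b$ and as small as possible.

An *analyst* is a randomized polynomial-time algorithm with this input. It can replay training, record any activation and perform any intervention.

**Definition 4 (Probes).** The *probes of magnitude $K$* in slot $c$ are the four inputs $\pm\iota_c(K+1,K)$ and $\pm\iota_c(K,K+1)$. The two probes with the same sign form a *side*.

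A circuit that is correct on both probes of a side must keep both inputs of that slot. Otherwise it sees two positive multiples of one vector and answers them alike.

## §3 Computational Complexity Analyses

Our lower bounds assume that Learning with Errors (LWE) is hard for polynomial moduli.

**Conjecture 1 (LWE).** Let $m=\lceil n^{\delta}\rceil$ for a fixed $\delta\in(0,1)$, and let $q\in[N^3,2N^3]$ be prime. Let $M\in\mathbb Z_q^{m\times N}$ and $s\in\mathbb Z_q^m$ be uniform. Let $e\in\mathbb Z^N$ have independent rounded Gaussian entries of standard deviation $m$. No randomized polynomial-time algorithm distinguishes $(M,s^\top M+e^\top)$ from uniform with non-negligible advantage.

Regev (2009) showed that solving LWE in this range yields quantum algorithms that approximate worst-case lattice problems within polynomial factors. By a hybrid argument, the conjecture extends to polynomially many rows $s^\top M+e^\top$ with a common $M$ and independent pairs $(s,e)$.

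**Conventions.** We write $X\lesssim Y$ if $X\le n^{O(1)}Y$ for large $n$, with an absolute exponent. We choose $\kappa_0$ so that these factors are at most $N^{1/100}$. Norms are Euclidean for vectors and operator norms for matrices, unless marked $\mathrm F$ for Frobenius. Two laws are *close* if their total variation distance is $o(1)$.

### §3.1 The law of the trained weights

Let $w_{ci},w'_{ci}$ be the weights from slot $c$ to unit $i$, and put
$$u_{ci}=\sqrt{n/2}\,(w_{ci}+w'_{ci}),\qquad v_{ci}=\sqrt{n/2}\,(w_{ci}-w'_{ci}),\qquad a_i=\sqrt{N/2}\,\alpha_i .$$
Let $Z\in\mathbb R^{2n\times N}$ have rows $u_c$ and $v_c$. Initially $\theta=(Z,a)$ is a standard Gaussian vector.

Write $\mu=(p+p')/2$ and $\nu=(p-p')/2$. On $\iota_c(p,p')$, a set $C$ of hidden units outputs $2/\sqrt{nN}$ times
$$G_{C,c}(\mu,\nu)=\sum_{i\in C}a_i\,\mathrm{relu}(\mu u_{ci}+\nu v_{ci}).$$

Let $S$ be the sign matrix of $Z$. Let $F\in\mathbb R^{4n\times N}$ stack $Z$ above the entrywise product $S\odot Z=|Z|$. Let $t\in\mathbb R^{4n}$ equal $2\sqrt{nN}$ in the rows $v_c$ and zero elsewhere, and set $r=Fa-t$.

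Since $\mathrm{relu}(x)=(x+|x|)/2$, the training loss is $\|r\|^2/(nN)$. With $\gamma=\eta/n$, a gradient step is
$$a^+=a-\gamma F^\top r,\qquad Z^+_{ji}=Z_{ji}-\frac{2\gamma n}{N}\,(r_j+S_{ji}r_{2n+j})\,a_i. \tag{1}$$

At initialization the columns of $F$ are independent, with second-moment matrix
$$\Gamma=\mathrm{diag}\Big(I_{2n},\ \big(1-\tfrac2\pi\big)I_{2n}+\tfrac2\pi\mathbf 1\mathbf 1^\top\Big).$$
Its eigenvalues lie in $[1/3,2n]$. Call $\theta$ *good* if the following hold.

- **(G1)** Every coordinate has absolute value in $(N^{-9/8},\log N)$.
- **(G2)** $\|FF^\top-N\Gamma\|<N^{2/3}$.
- **(G3)** $\|Fa\|<n\sqrt N$.

A Gaussian $\theta$ is good w.h.p. For (G1) use a union bound, and for (G3) use $\mathbb E\|Fa\|^2=4nN$. Bernstein's inequality, applied entrywise, shows that (G2) fails with probability at most $\exp(-N^{1/4})$.

Let $F^\dagger=F^\top(FF^\top)^{-1}$, and let
$$\Pi(Z,a)=\big(Z,\ a-F^\dagger(Fa-t)\big).$$
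This projects the output weights orthogonally onto the set that fits the data.

It is well known that wide networks move little during training (Du, Zhai, Póczos, & Singh, 2019; Chizat, Oyallon, & Bach, 2019). We need control in total variation, because our circuits depend on digits far finer than that movement.

**Lemma 1.** From every good $\theta$, training converges geometrically to $\Pi(T\theta)$, for an injective map $T$ on the good set. For Gaussian $\theta$, the law of $T\theta$ is close to standard Gaussian. The inverse of $T$ can be computed to polynomially many bits in polynomial time.

*Proof.* Fix a good $\theta^\circ$ and freeze $S$ at its signs. Then (1) is a polynomial recursion, and we may run it on complex vectors, with transposes left unconjugated. Let
$$\Omega=\{\theta\text{ complex}:\ \|\theta-\theta^\circ\|<N^{1/4},\ \ \|r(\theta)\|<5n\sqrt N\}.$$

*Convergence.* Start in $\Omega$. While the iterate is within $2N^{1/4}$ of $\theta^\circ$, we have $\|a\|,\|F\|\lesssim\sqrt N$ and $\|FF^\top-N\Gamma\|\lesssim N^{3/4}$. Hence
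$$\|a^+-a\|\lesssim\gamma N^{1/2}\|r\|,\qquad \|Z^+-Z\|_{\mathrm F}\lesssim\gamma N^{-1/2}\|r\|.$$
The new residual is $r^+=r-\gamma FF^\top r+(F^+-F)a^+$. It differs from $(I-\gamma N\Gamma)r$ by $\lesssim\gamma N^{3/4}\|r\|$. Since $\gamma N\|\Gamma\|\le1$, we obtain $\|r^+\|\le(1-\gamma N/4)\|r\|$. Summing over the steps $\tau$ gives
$$\sum_\tau\gamma\|r_\tau\|\le4\|r_0\|/N\lesssim N^{-1/2}.$$
In total, $a$ therefore moves by $\lesssim1$ and $Z$ by $\lesssim N^{-1}$. By induction the iterates never leave the larger ball, and they converge uniformly on $\Omega$.

From $\theta^\circ$ itself, $|a_i|\lesssim1$ at all times, so each entry of $Z$ moves by $\lesssim N^{-3/2}$. By (G1) no sign changes. Thus the frozen recursion is the true gradient descent.

*The map.* Define
$$T\theta=\Big(Z_\infty,\ a_\infty+F_\infty^\top\sum_\tau\gamma r_\tau\Big).$$
Since $F_\infty a_\infty=t$, we have $\Pi(T\theta^\circ)=(Z_\infty,a_\infty)$. The second component of $T\theta-\theta$ equals $\sum_\tau\gamma(F_\infty-F_\tau)^\top r_\tau$. So $T$ is holomorphic on $\Omega$, and
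$$\|T\theta-\theta\|\lesssim N^{-1}\quad\text{on }\Omega. \tag{2}$$

*The Jacobian.* The map $r$ is quadratic. We have $\|r(\theta^\circ)\|<3n\sqrt N$ and $\|Dr(\theta^\circ)\|\le n\sqrt N$, and the quadratic part at a displacement $\xi$ has norm at most $\|\xi\|^2$. Hence $\Omega$ contains the unit ball about $\theta^\circ$. It also contains the complex disc of radius $N^{1/4}$ in every unit direction $\xi\in\ker Dr(\theta^\circ)$.

Cauchy's estimate and (2) now give $\|(DT(\theta^\circ)-I)\xi\|\lesssim N^{-5/4}$ for these directions. They also give $\|DT-I\|\lesssim N^{-1}$ throughout the ball of radius $1/2$.

The space has dimension $(2n+1)N$, and the kernel has codimension at most $4n$. Summing over an orthonormal basis adapted to the kernel shows that $DT(\theta^\circ)-I$ has nuclear norm $\lesssim N^{-1/4}$. Therefore $\det DT(\theta^\circ)=1+o(1)$.

*Change of variables.* Two good points with the same image have the same signs, and by (2) they are within $1/2$ of each other. They coincide because $T-\mathrm{id}$ is a contraction there.

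By (2) and $\|\theta^\circ\|\lesssim\sqrt N$, the Gaussian densities at $\theta^\circ$ and $T\theta^\circ$ have ratio $1+o(1)$. All estimates are uniform in $\theta^\circ$. So the image of the Gaussian measure on the good set has mass $1-o(1)$, and its density on its support is $1+o(1)$ times the Gaussian density. This proves closeness.

Finally, given $\theta'=T\theta^\circ$, read $S$ from $\theta'$ and iterate the contraction $\theta\mapsto\theta'-(T\theta-\theta)$, starting at $\theta'$. The iterates converge geometrically to $\theta^\circ$. ■

Put $\omega=4^{-n}$, and let $Q$ be the standard Gaussian law conditioned on $\|Fa-t\|\le\omega$. Let $P=F^\dagger F$. The next lemma is a version of the description of wide Bayesian networks by Hron, Novak, Pennington, and Sohl-Dickstein (2022).

**Lemma 2.**

(a) Events of Gaussian probability at most $e^{-2n^3}$ have $Q$-probability $o(1)$.

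(b) A law close to $Q$ can be sampled efficiently. A sample $\psi\sim Q$ satisfies (G1) and (G2) w.h.p., and the law of its $Z$ is close to Gaussian.

(c) From $\psi\sim Q$ one can efficiently generate $\theta$ such that the law of $(\theta,\Pi\psi)$ is close to the joint law of the initial and trained weights.

*Proof.* Given $Z$, the vectors $(I-P)a$ and $Fa$ are independent, and $Fa\sim\mathcal N(0,FF^\top)$. Note that $t^\top(N\Gamma)^{-1}t=4n^2$. Under (G2), the density of $Fa$ on the ball of radius $\omega$ about $t$ is therefore $1+o(1)$ times the density of $\mathcal N(0,N\Gamma)$ at $t$.

So the ball has conditional probability $(1+o(1))p_*$, where $p_*\ge e^{-O(n^2)}$ does not depend on $Z$. Failure of (G2) has probability $o(p_*)$. This proves (a).

It also shows that $Q$ is close to the following law. Draw $Z$ and $g$ Gaussian, draw $y$ uniformly from the ball, and set $a=(I-P)g+F^\dagger y$. For $Z$ satisfying (G1) and (G2), each $a_i$ is, given $Z$ and $y$, Gaussian with mean $o(1)$ and variance in $[1/2,1]$. This proves (b).

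For (c), replace $a$ by $(I-P)a+Pg'$ with a fresh Gaussian $g'$. The resulting weights have law close to Gaussian and the same image under $\Pi$. Now apply $T^{-1}$. ■

Under (G2), passing from $\psi$ to $\Pi\psi$ moves $a$ by at most $2\omega/\sqrt N$, and every row of $Z$ has norm at most $\sqrt{2N}$. Consequently, for any row $j$,
$$\Pi\text{ changes }\textstyle\sum_i a_ix_i\text{ by at most }3\omega\text{ whenever }|x_i|\le|Z_{ji}|\text{ for all }i. \tag{3}$$

### §3.2 Writing a challenge into trained weights

Slot $c$ splits the hidden units into two *classes* according to the sign of $u_{ci}$, one for each side. The *pivot* of a class is its least index. Put $z_{ci}=a_iu_{ci}$ and $\rho=N^{-4}$. The *$j$-th digit* of a real number $z$ is $\lfloor q^jz/\rho\rfloor\bmod q$.

To *rewrite* $J$ digits of $\psi$, do the following in every class of every slot.

1. For each non-pivot $i$, change $u_{ci}$ so that the first $J$ digits of $z_{ci}$ take prescribed values. Leave the rest of the base-$q$ expansion of $z_{ci}/\rho$ unchanged.
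2. Change the pivot's $u_{ci}$ so that the sum of $z_{ci}$ over the class is restored.

**Lemma 3.** If $\psi\sim Q$ and the prescribed digits are independent and uniform, the rewritten weights have law close to $Q$.

*Proof.* Fix a sign pattern, and with it the classes and pivots. Adding constants modulo $q$ to the non-pivot digits, with compensation at the pivots, is an action of a finite group. For fixed $a$, each group element is a piecewise translation, so the action preserves Lebesgue measure. Rewriting applies a uniform group element.

Consider the orbit of a point in the support of $Q$ that has this sign pattern and satisfies (G1). Along the orbit each $u_{ci}$ moves by at most $N\rho N^{9/8}=N^{-15/8}$. So the signs stay fixed. The class sums stay fixed too, and hence so does $Fa$. The Gaussian density varies by a factor $1+o(1)$.

Such orbits carry $Q$-mass $1-o(1)$. Averaging over the group changes the density of $Q$ on them by a factor $1+o(1)$. ■

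Our reductions handle real numbers to polynomially many bits. Their only discontinuous operations are taking signs, taking digits and rounding the analyst's input. The Gaussian descriptions in Lemma 2 show that, at sufficiently high precision, these err with probability $o(1)$. Every computation is cut off at a polynomial time bound.

## §4 Complexity-Theoretic Results

### §4.1 Small circuits exist

**Theorem 1.** W.h.p. the trained network answers $\iota_c(p,p')$ correctly for every slot and all real $p\ne p'$.

**Theorem 2.** W.h.p. the trained network contains at least $N/n^9$ circuits that are sufficient on $D_n$, have at most $3n^5$ units each, and share no hidden unit.

Since $n=N^{1/\kappa}$, these circuits have at most $N^\varepsilon$ units once $\kappa\ge6/\varepsilon$.

The proofs use two statistics of a set $C$ of hidden units in a slot $c$. Its *offsets* are the two numbers $\sum_{i\in C}a_i\,\mathrm{relu}(\pm u_{ci})$. Its *slopes* are the numbers
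$$\sum_{i\in C}a_iv_{ci}\,\mathbf 1[(u_{ci},v_{ci})\in H],$$
where $H$ ranges over the open half-planes bounded by lines through the origin.

Suppose all slopes are at least $\sigma$ and both offsets are at most $\beta$ in absolute value. Integrating in $\nu$ gives
$$\mathrm{sgn}(\nu)\,G_{C,c}(\mu,\nu)\ge\sigma|\nu|-\beta|\mu|. \tag{4}$$

**Lemma 4.** Let $(u_i,v_i,X_i)$, $i\le\ell$, be independent copies of a triple whose law is invariant under negating $(u,v)$. Suppose $(u,v)$ has a density and $X$ has sub-exponential norm $O(1)$. For $0<x\le\ell$, except with probability $O(\ell)e^{-\Omega(x^2/\ell)}$, every $H$ satisfies
$$\Big|\sum_iX_i\mathbf 1[(u_i,v_i)\in H]-\tfrac{\ell}{2}\,\mathbb EX\Big|\le x.$$

*Proof.* Rotate $H$ until its boundary meets a sample point $j$. This changes at most the $j$-th term. For each $j$, condition on that point and apply Bernstein's inequality to the other terms, for the two half-planes it determines. By symmetry each term has mean $\mathbb EX/2$. Bound $|X_j|$ by its tail, and take a union bound over $j$. ■

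*Proof of Theorem 1.* By Lemma 1 we may take $Z$ Gaussian and $a=(I-P)g+F^\dagger t$, with $g$ an independent Gaussian. The offsets of the whole network vanish because $Fa=t$.

A slope equals $\langle a,x\rangle$, where $x_i=v_{ci}\mathbf 1[(u_{ci},v_{ci})\in H]$. Given $Z$, there are at most $4nN$ such vectors, each of norm at most $\sqrt{2N}$. So w.h.p. $|\langle(I-P)g,x\rangle|\le\sqrt N\log N$ for all of them.

By (G2) and $\Gamma t=t$, the remaining term $\langle F^\dagger t,x\rangle$ differs by $\lesssim N^{1/6}$ from
$$\frac{t^\top Fx}{N}=2\sqrt{n/N}\,\sum_{c'}\langle v_{c'},x\rangle .$$
Apply Lemma 4 with $X=v_{c'}v_c$ and deviation $N^{2/3}$. W.h.p. the last expression is $(1+o(1))\sqrt{nN}$ for every $c$ and $H$. Since $\log N=o(\sqrt n)$, all slopes are at least $\sqrt{nN}/2$. Now apply (4). ■

For Theorem 2 we need a subset-sum lemma that makes no smoothness assumption. It uses the second-moment method, as in Karmarkar, Karp, Lueker, and Odlyzko (1986). Put $\Lambda(y)=\prod_j\max(0,1-|y_j|/\omega)$.

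**Lemma 5.** Let $Y_1,Y_2,\dots$ be independent copies of a difference of two independent, identically distributed random vectors. Put $p_k=\mathbb E\Lambda(Y_1+\dots+Y_k)$, and suppose $2^{k_0}p_{k_0}>1$. With probability at least $1/e$, some nonempty set of at most $k_0$ of the vectors $Y_1,\dots,Y_{k_0^2}$ has its sum in $(-\omega,\omega)$ in every coordinate.

*Proof.* The Fourier transform of $\Lambda$ is nonnegative and integrable, and the characteristic function of $Y_1$ is nonnegative. By Fourier inversion,
$$\mathbb E\Lambda(y+Y_1+\dots+Y_k)\le p_k\quad\text{for every }y.$$
Choose $k\in\{0,\dots,k_0\}$ to maximize $2^kp_k$. Since $p_0=1$, we have $k\ge1$. Also $p_{k-j}\le2^jp_k$ for $0\le j\le k$.

Arrange $k^2$ of the vectors in $k$ groups of $k$. Let $W$ be the sum of $\Lambda(\text{total})$ over all choices of one vector per group. For two choices that agree in exactly $j$ groups, conditioning on the first shows that their expected product is at most $p_kp_{k-j}\le2^jp_k^2$.

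For two uniform choices, $j$ is binomial with parameters $k$ and $1/k$. Hence
$$\mathbb EW^2\le(1+1/k)^k\,(\mathbb EW)^2,$$
and $\Pr[W>0]\ge1/e$ by Cauchy–Schwarz. ■

*Proof of Theorem 2.* We first work under the Gaussian law. Call unit $i$ *helpful* if $a_i\sum_cv_{ci}>0$, which has probability $1/2$. A helpful unit has $\mathbb E[a_iv_{ci}]=2/(\pi\sqrt n)$. Its law is invariant under negating all its weights, and also under negating only $a_i$ and the $v_{ci}$.

A *packet* is a set of $2n^2$ independent helpful units. By the first symmetry and Lemma 4, all slopes of a packet are at least 1, except with probability $e^{-\Omega(n)}$.

Let $Y\in\mathbb R^{2n}$ list the offsets of a packet in all slots. By the second symmetry, $Y$ is distributed as a difference of two independent, identically distributed vectors.

Take $k_0=n^3$. The sum of $k_0$ copies of $Y$ is again such a difference $Y'-Y''$, with $\mathbb E\|Y'\|^2=n^6$. At least half the mass of $Y'$ lies in $[-2n^3,2n^3]^{2n}$. This cube is covered by $2^{O(n^2)}$ cells of side $\omega/2$. So $Y'$ and $Y''$ fall in the same cell with probability at least $2^{-O(n^2)}$, and in that case $\Lambda(Y'-Y'')\ge2^{-2n}$. Thus $2^{k_0}p_{k_0}>1$, and Lemma 5 applies.

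Divide the hidden layer into $\lfloor N/(5n^8)\rfloor$ blocks of $5n^8$ units. W.h.p. a given block supplies $n^6$ packets, all with slopes at least 1. So, with probability at least $1/e-o(1)\ge1/3$, it contains a set of at most $2n^5$ units with all slopes at least 1 and all offsets at most $\omega$ in absolute value.

The blocks are independent. At least $N/n^9$ of them succeed, except with probability $e^{-\Omega(N/n^8)}$. By Lemma 2(a), the same holds w.h.p. under $Q$.

By (3), after applying $\Pi$ these sets have slopes at least $1/2$ and offsets at most $4\omega$. On $D_n$ we have $|\nu|\ge1/2$ and $|\mu|\le2^n$, so the right side of (4) is at least $1/5$. Add the input and output units to each set. Lemma 2(c) and Theorem 1 complete the proof. ■

### §4.2 Intractability of finding any proper circuit

**Theorem 3.** Assume Conjecture 1, and fix $\varepsilon\in(0,1)$. Every analyst has probability $o(1)$ of returning a proper circuit that is correct on all four probes of magnitude $N^6$ in at least $n^\varepsilon$ slots.

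The same holds if the analyst keeps all inputs and clamps the omitted hidden units to constants of its choice, as in mean ablation.

**Corollary 1.** Assume Conjecture 1, and let $7\log_2N\le b\le n$. W.h.p. an analyst finds no circuit sufficient on $D_b$ other than the whole network. In particular, for $\kappa\ge6/\varepsilon$, no analyst approximates Problem 1 within a factor $N^{1-\varepsilon}$ on more than a vanishing fraction of seeds.

The corollary follows from Theorems 1–3, since $D_b$ contains the probes.

The idea behind Theorem 3 is to fill the low digits of the weights with rows that are either uniform or LWE rows. This is the lossy substitution of Goldwasser, Kalai, Peikert, and Vaikuntanathan (2010). With LWE rows, a set of units that cancels in many slots must also cancel on rows that the analyst never saw. With uniform rows it does not.

*Proof of Theorem 3.* We construct a distinguisher that receives rows in $\mathbb Z_q^N$. Write $A(C)=\sum_{i\in C}A_i$, let $|\cdot|_q$ denote distance to zero modulo $q$, and put $\Delta=q/\sqrt N$.

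1. Sample $\psi$ using Lemma 2(b). Call a row *admissible for slot $c$* if its sum over each class equals, modulo $q$, the sum of the first digits of the $z_{ci}$ in that class.
2. For every slot obtain two admissible rows $A_c$ and $A'_c$. Each is the first admissible row in its own batch of $Nq^2$ challenge rows. Reject if a batch contains none.
3. Rewrite the first digits of $\psi$ using the rows $A_c$, obtaining $\psi'$. By admissibility, the first digit of $z_{ci}$ is now $A_{ci}$ for every $i$, including the pivots.
4. Apply Lemma 2(c) to $\psi'$ and run the analyst. Let $C$ be the set of hidden units it keeps.
5. Accept if $|A_c(C)|_q\le\Delta$ for at least $n^\varepsilon$ slots, and $|A'_c(C)|_q\le3\Delta$ for at most one slot.

*Uniform rows.* W.h.p. all classes are nonempty and different slots give different partitions of the hidden layer. A row is then admissible with probability $q^{-2}$, so step 2 succeeds w.h.p. The non-pivot entries of an admissible row are independent and uniform. By Lemmas 2 and 3, the analyst's input is close in law to a real one.

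Suppose the analyst succeeds, and take a slot where all four probes are correct. Let $\mu=N^6+\frac12$. Let $b_0$ be the constant contribution of the omitted units, which is zero under Definition 3. We evaluate $G_{C,c}$ at the weights $\Pi\psi'$.

On each side, $G_{C,c}+b_0$ changes sign between $\nu=-\frac12$ and $\nu=\frac12$. Its Lipschitz constant in $\nu$ is at most $2N\log^2N$, by (G1) and (3). Therefore
$$|G_{C,c}(\pm\mu,0)+b_0|\le N\log^2N. \tag{5}$$
Subtract the two sides and use $\mathrm{relu}(x)-\mathrm{relu}(-x)=x$. Together with (3), this gives
$$\Big|\sum_{i\in C}z_{ci}\Big|\le3N^{-5}\log^2N$$
at the weights $\psi'$. Multiply by $q/\rho$. Taking floors term by term costs at most $N$, so
$$|A_c(C)|_q\le3qN^{-1}\log^2N+N\le\Delta .$$
The first test in step 5 is passed.

The set $C$ is nonempty, since a constant answer fails the probes, and it is not the whole hidden layer. So it is a union of classes in at most one slot. In every other slot, some class contains both a member and a non-member of $C$.

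Given $\psi$, the row $A'_c$ is independent of $C$. Hence $A'_c(C)$ is uniform in each of those slots, and the second test fails with probability at most $7n/\sqrt N$. The distinguisher thus accepts with probability at least the analyst's success probability minus $o(1)$.

*LWE rows.* W.h.p. every error entry in the challenge is at most $N$ in absolute value. Then every subset sum of the errors in a row is at most $N^2\le\Delta$.

Let $s_c,s'_c$ be the secrets of $A_c,A'_c$. For $h\in\mathbb Z_q^m$ define
$$X_c(h)=\mathbf 1\big[|s_c\cdot h|_q\le2\Delta\big],\qquad X'_c(h)=\mathbf 1\big[|s'_c\cdot h|_q\le2\Delta\big].$$
If the distinguisher accepts, then $h=M\mathbf 1_C$ satisfies
$$\sum_cX_c(h)\ge n^\varepsilon\quad\text{and}\quad\sum_cX'_c(h)\le1. \tag{6}$$

Condition on $\psi$, on $M$ and on the success of step 2. The selected secrets are independent, and $s_c$ has the same law as $s'_c$.

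Fix $h$, and condition further on the unordered pairs $\{X_c(h),X'_c(h)\}$. Suppose $d$ of the pairs are unequal. Their orders are independent fair coins. For (6) to hold, we need $d\ge n^\varepsilon-1$ and at most one coin favoring $X'_c$. So (6) has probability at most $(n+1)2^{1-n^\varepsilon}$.

Take $m=\lceil n^{\varepsilon/2}\rceil$. There are $q^m=\exp(O(n^{\varepsilon/2}\log n))$ values of $h$, so the distinguisher accepts with probability $o(1)$. By Conjecture 1, the analyst's success probability is $o(1)$. ■

**Precision.** Long numbers and infinite training play no essential role. Let $b=\lceil7\log_2N\rceil$. Changing every weight by at most $N^{-12}$ changes each $G_{C,c}$ on $D_b$ by $o(1)$. The margins in §4.1 are at least $1/5$, and adding 1 to the bound in (5) is harmless. So Theorems 1–3, restricted to $D_b$, also hold if training stops after polynomially many steps and the weights are rounded to $O(\log N)$ bits.

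### §4.3 Intractability of approximate faithfulness

By Theorem 3, a proper circuit that an analyst can find is correct on at most a fraction $3/4+o(1)$ of the probes. This bound is exact, since deleting any single hidden unit attains it. In each slot the deleted unit is inactive on one side, where both answers remain correct. On the other side the slopes remain positive, so at least one answer is correct.

On longer integers, deleting more units brings accuracy down to chance.

**Theorem 4.** Assume Conjecture 1. Every analyst has probability $o(1)$ of returning a circuit that omits at least $n$ hidden units and is correct on more than a fraction $\frac12+n^{-1/2}$ of the probes of magnitude $2^n-1$.

These probes lie in $D_n$, so the circuits of Theorem 2 answer all of them correctly.

*Proof.* Take $m=\lceil n^{1/4}\rceil$ and $J=\lceil\sqrt n\rceil$. Sample $\psi$, and rewrite $J$ digits in each slot $c$ from challenge rows $A_{c,1},\dots,A_{c,J}$, ignoring their entries at the pivots. Keep one further row $A'$ aside. Run the analyst as before to obtain $C$.

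For each class $I$, let $B_I$ be whichever of $I\cap C$ and $I\setminus C$ avoids the pivot. Accept if some class $I$, in some slot $c$, satisfies
$$|A_{c,j}(B_I)|_q\le\Delta\ \text{ for all }j\le J,\qquad |A'(B_I)|_q>\Delta .$$

*Uniform rows.* The analyst's input is again close in law to a real one. W.h.p. no $n$ units all lie outside each of $J$ classes. Indeed, for Gaussian $Z$ a union bound gives probability at most $N^n(2n)^J2^{-nJ}=o(1)$.

If the analyst succeeds, its circuit is correct on both probes of more than $4\sqrt n$ sides. The class $I$ of one of these sides must then contain an omitted unit. It also contains a kept unit, because by (G1) the units outside $I$ are inactive on both probes. So $B_I$ is nonempty.

The argument for (5), applied to this side with $b_0=0$, shows that the sum of $z_{ci}$ over $I\cap C$ has absolute value at most $2^{1-n}N\log^2N+3\omega$. The sum over all of $I$ has absolute value at most $\omega$, since $\|Fa-t\|\le\omega$. Hence
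$$\Big|\sum_{i\in B_I}z_{ci}\Big|\le N^22^{-n}\le\rho q^{-J}.$$
It follows that $|A_{c,j}(B_I)|_q\le N+1\le\Delta$ for every $j\le J$.

The value $A'(B_I)$ is uniform, so w.h.p. it is farther than $\Delta$ from zero. The distinguisher accepts with probability at least the analyst's success probability minus $o(1)$.

*LWE rows.* For fixed $c$ and $h\ne0$, the values $s_{c,j}\cdot h$ are independent and uniform. The probability that all $J$ lie within $2\Delta$ of zero, for some $c$ and some $h\ne0$, is at most $nq^m(5/\sqrt N)^J=o(1)$.

As before, all subset sums of errors are at most $\Delta$ w.h.p. So the first condition forces $M\mathbf 1_{B_I}=0$. Then $|A'(B_I)|_q\le\Delta$, and the second condition fails. The distinguisher accepts with probability $o(1)$, and the theorem follows from Conjecture 1. ■

### §4.4 Tractability for short numbers

The requirement $b\ge7\log_2N$ in Corollary 1 is optimal up to its constant factor.

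**Theorem 5.** If $\ell=4^bn^6\le N/3$, then w.h.p. the first $\ell$ helpful units of the trained network, together with the input and output units, form a circuit sufficient on $D_b$.

*Proof.* Under the Gaussian law, except with probability $e^{-2n^3}$, there are $\ell$ helpful units, their slopes are at least $\ell/(2\pi\sqrt n)$, and their offsets are at most $n^2\sqrt\ell$ in absolute value. This follows from Lemma 4 and Bernstein's inequality.

Lemma 2 and (3) transfer these bounds to the trained network, with additive error $3\omega$. By (G1), $\Pi$ does not change which units are helpful. On $D_b$, the right side of (4) is then at least
$$4^b\big(n^{11/2}/(4\pi)-n^5\big)-o(1)>0.$$
So the circuit is correct on $D_b$, and by Theorem 1 it is sufficient. ■

## §5 Discussion

The networks studied here have every feature that is supposed to make reverse-engineering easy. They are shallow, they are trained in the usual way on a transparent task, and they generalize perfectly. Their weights and history are in full view, and small sufficient circuits are plentiful. Under a standard assumption, none of those circuits can be found. So being trained is not, by itself, a restriction that makes circuit finding tractable.

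The results also show how perturbation experiments can mislead. By Theorem 3, every lesion of the hidden layer that an efficient experimenter can devise damages the behavior in almost every slot. The natural conclusion is that each unit is needed. By Theorem 2, no hidden unit is needed, and a vanishing fraction of them suffices. Failure to find a small circuit is therefore weak evidence that none exists.

The scope has limits. The theorems concern one family of tasks and one hidden layer, in the standard parametrization, where hidden weights move little. The small circuits arise from chance cancellations among units. The hardness is carried by inputs near the decision boundary, which global sufficiency must cover, and Theorem 5 shows that coarser questions about the same networks are easy. The theorems do not apply to explanations that refit real-valued weights. Whether a similar barrier is typical in deep networks, or under strong feature learning, remains open.

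Within this scope, the suggestion of Adolfi et al. (2024) holds in a stronger form than they proposed. The theory of the task can be read off four examples per slot, while isolating a circuit for it in the trained network is as hard as Learning with Errors.
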